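# A Short Proof of the Optimal Delay-Outage Laws for Noise-Limited Wireless Networks with Caching, Computing, and Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Molisch determined the asymptotically optimal outage probability of a noise-limited Poisson network whose base stations cache, compute, and communicate under a deadline. Their model has randomized caching and Zipf requests with parameter $\gamma$. They obtained closed forms for $0<\gamma<1$ and two-sided bounds for $\gamma>1$, with a separate calculation for each regime. We derive these results from one integral identity for the cache constraint and one estimate of the outage probability. For fixed $\gamma$ and cache size $S\ge2$ below the library size, the estimate has relative error $O(\log S/S)$, uniformly in the library size and the deadline. For $\gamma>1$, it gives an asymptotic equality as $S\to\infty$, which implies the earlier bounds. Two of the earlier statements require every dataset to be cached with positive probability. Their original proofs use this assumption, and we show that it cannot be dropped.

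## I. Introduction

A task such as rendering a virtual scene or recognizing a face needs stored data, processing power, and a radio link. When a base station (BS) serves the task under a deadline, a shortage of any one of them causes an outage. A basic question for networks with joint caching, computing, and communications (3C) is therefore how small the outage probability can be for a given deadline and cache size.

Lee and Molisch [1], [2] answered this question for large noise-limited networks. This paper gives a short derivation of their answer.

### A. Literature Review

Randomized geographic caching was studied by Błaszczyszyn and Giovanidis [3]. Chae and Choi [4] analyzed it in noise-limited networks with Nakagami fading. The resulting convex program has a water-filling solution with two thresholds, given for arbitrary popularities by Avrachenkov, Bai, and Goseling [5, Theorem 3]. Closely related allocation problems occur in search theory [6]. Our Proposition 1 is this known solution, and we prove it by Everett's Lagrangian argument [7].

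Scaling laws require, in addition, the positions of the thresholds and the optimal value. Such analyses were carried out for device-to-device caching in [8] and [9]. The closest work is [1], which adapts the procedure of [9]. Its Theorems 1–3 locate the thresholds by bounding sums of logarithms from both sides. Its Theorems 4–10 express the Lagrange multiplier through a geometric mean of request probabilities, and then bound that mean in each regime. These proofs occupy ten appendices and use three auxiliary lemmas. We know of no shorter earlier derivation.

### B. Contributions

We reprove Theorems 1–10 of [1]. Two observations shorten the argument.

First, we write the Lagrange multiplier as a real-valued cutoff rank $t$. The cache constraint then becomes an integral of $\lfloor u\rfloor/u$, and removing the floor locates both thresholds. This is an application of the standard layer-cake representation [10], in the form familiar from Jensen's formula.

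Second, every dataset between the two thresholds contributes exactly $t^{-\gamma}$ to the unnormalized outage probability. Once $t$ is known, there is no geometric mean to estimate. A single comparison of a sum with an integral covers all regimes and all $\gamma>0$.

The argument also gives explicit error orders, shorter closed forms, and the exact asymptotic constant for $\gamma>1$. We read the equalities of [1], which omit lower-order terms, as asymptotic equivalences. We state its Theorems 5 and 9 with the assumption used in their proofs (see Remark 2). The reference policies, network variants, and simulations of [1] are not revisited.

### C. Paper Organization

Sec. II recalls the model. Sec. III describes the optimal policy and states the main estimate. Secs. IV and V specialize it to $\gamma<1$ and $\gamma>1$, and Sec. VI concludes. The appendices contain the proofs, which use no result of [1].

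## II. Edge Network Model

We use the model of [1]. The BSs form a planar Poisson process of density $\lambda$. There are $M$ tasks, and task $f$ needs dataset $f$. Independently of the other BSs, each BS stores dataset $f$ with probability $P_c(f)\in[0,1]$, where $\sum_f P_c(f)=S$. Task $f$ is requested with probability $f^{-\gamma}/H$, where $H=\sum_{f=1}^M f^{-\gamma}$.

Interference is ignored. A link of length $r$ has signal-to-noise ratio (SNR) $\eta|h|^2r^{-\alpha}$, with independent Nakagami-$m_{\rm D}$ fading of unit mean power. A user connects to the strongest BS that stores the required dataset. A task involves sending $F$ bits in total over bandwidth $B$ and computing for a time $D_{\rm c}$. It therefore meets a deadline $D>D_{\rm c}$ exactly when the SNR is at least $2^{F/(B(D-D_{\rm c}))}-1$.

As in [4], the number of BSs that store dataset $f$ and reach this SNR is Poisson with mean $\kappa'P_c(f)$. Here, with $\delta=2/\alpha$,

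$$
\kappa'=\pi\lambda\,\frac{\Gamma(m_{\rm D}+\delta)}{m_{\rm D}^{\delta}\,\Gamma(m_{\rm D})}\left(\frac{\eta}{2^{F/(B(D-D_{\rm c}))}-1}\right)^{\delta}. \tag{1}
$$

An outage occurs when this number is zero, so

$$
P_o=\frac1H\sum_{f=1}^M f^{-\gamma}e^{-\kappa'P_c(f)}. \tag{2}
$$

Let $P_o^*$ be the minimum of (2) over all caching policies. Clearly $P_o^*\ge e^{-\kappa'}$, with equality when $S=M$.

From now on, $\gamma>0$ is fixed, $\kappa'>0$ is arbitrary, and $2\le S<M$ are integers. Logarithms are natural, and

$$
k=\frac{\kappa'}{\gamma},\qquad \varepsilon=\frac{1+\log S}{S}<0.85 .
$$

Constants in $O(\cdot)$ depend only on $\gamma$. The symbols $o(\cdot)$ and $\sim$ (ratio tending to one) refer to $S\to\infty$ and are uniform in $M$ and $\kappa'$.

## III. Optimal Caching Policy

We begin with the water-filling solution, written in terms of a cutoff rank.

**Proposition 1.** The unique minimizer of (2) is

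$$
P_c^*(f)=\min\left(1,\left[\frac1k\log\frac tf\right]^+\right), \tag{3}
$$

where $t>0$ is chosen so that $\sum_fP_c^*(f)=S$. The numbers $a=te^{-k}$ and $b=\min(t,M)$ satisfy $a<b$ and $S\le b$.

*Proof.* See Appendix A.

Thus $m_1^*=\lfloor a\rfloor$ datasets are cached with probability one, and $m_2^*=\min(\lceil t\rceil-1,M)$ are cached with positive probability. We distinguish two regimes:

- **Regime I:** $t\le M$, or equivalently $m_2^*<M$.
- **Regime II:** $t>M$, or equivalently $m_2^*=M$.

Following the notation of [1], put

$$
c_1=\frac{k}{e^k-1},\qquad c_2=e^kc_1=c_1+k,\qquad C_2=\frac SM,
$$

and let $C_1$ be the unique root in $(0,1)$ of

$$
C_1-\log C_1=1+k(1-C_2). \tag{4}
$$

Our explicit approximations to $(a,b,t)$ are

$$
(\bar a,\bar b,\bar t)=
\begin{cases}
(c_1S,\;c_2S,\;c_2S)&\text{in Regime I},\\
(C_1M,\;M,\;e^kC_1M)&\text{in Regime II}.
\end{cases}
$$

In both regimes,

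$$
e^{-\kappa'}a^{-\gamma}=t^{-\gamma},\qquad e^{-\kappa'}\bar a^{-\gamma}=\bar t^{-\gamma}. \tag{5}
$$

**Theorem 1.**

(i) The ratios $\bar a/a$, $\bar b/b$, and $\bar t/t$ lie in $[1-\varepsilon,1]$. In particular, $m_1^*=(1+O(\varepsilon))\bar a+O(1)$ and $m_2^*\sim\bar b$.

(ii) If $m_1^*=0$, then $m_2^*\sim\min(kS,M)$.

(iii) In Regime I, $c_2S\le M$. In Regime II, $c_2S\ge(1-\varepsilon)M$.

*Proof.* See Appendix B.

Together with (3), part (i) gives Theorems 1 and 3 of [1], and part (ii) gives its Theorem 2. Part (iii) shows that the regime changes when $c_2S$ is close to $M$.

We can now state the main estimate. Define

$$
W(a,b,t)=(b-a)t^{-\gamma}+\int_b^Mx^{-\gamma}\,dx-e^{-\kappa'}\int_a^Mx^{-\gamma}\,dx, \tag{6}
$$

and let $\bar W=W(\bar a,\bar b,\bar t)$.

**Theorem 2.** For every fixed $\gamma>0$, and in both regimes,

$$
e^{-\kappa'}+\frac{\bar W}{H}=\bigl(1+O(\varepsilon)\bigr)P_o^*.
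$$

*Proof.* See Appendix C.

*Remark 1.* Uniformity in $\kappa'$ is needed to cover all the results of [1]. Indeed, $m_1^*=0$ forces $e^k>t\ge S$. This case therefore occurs only when $\kappa'>\gamma\log S$.

## IV. Delay-Outage Analysis for $\gamma<1$

### A. Main Results

Evaluating the integrals in (6) gives the closed forms.

**Theorem 3.** Let $0<\gamma<1$ and $S\to\infty$. Then $P_o^*\sim Q$, where

$$
Q=\begin{cases}
1-\kappa'c_2^{-\gamma}(S/M)^{1-\gamma}&\text{in Regime I},\\[2pt]
(1-\gamma+\gamma C_1)\,e^{\gamma(1-C_1)}\,e^{-\kappa'S/M}&\text{in Regime II}.
\end{cases} \tag{7}
$$

In Regime I, we also have $1-P_o^*\sim1-Q$.

*Proof.* See Appendix D.

The expressions in [1] look longer because they contain the factors

$$
\Lambda_1=e^{\gamma}\left(\frac{c_2}{c_1}\right)^{-\frac{\gamma c_1}{c_2-c_1}}e^{-\frac{(1-c_1)\kappa'}{c_2-c_1}},\qquad
\Lambda_2=e^{\gamma}\,C_1^{\frac{\gamma C_1}{1-C_1}}\,e^{-\kappa'\frac{C_2-C_1}{1-C_1}}.
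$$

In the first, substitute $c_2-c_1=k$ and $c_2/c_1=e^k$. In the second, use (4) in the form $k(C_2-C_1)=(k+1)(1-C_1)+\log C_1$. This gives

$$
\Lambda_1=1,\qquad \Lambda_2=e^{-\kappa'}C_1^{-\gamma}=e^{\gamma(1-C_1)}e^{-\kappa'S/M}. \tag{8}
$$

**Corollary 3.1** (Theorems 4, 6, and 5 of [1], respectively). Let $0<\gamma<1$ and $S\to\infty$.

(i) In Regime I,

$$
P_o^*\sim1-\Bigl[c_2^{1-\gamma}-c_1^{1-\gamma}e^{-\kappa'}-(1-\gamma)(c_2-c_1)c_2^{-\gamma}\Lambda_1\Bigr]\left(\frac SM\right)^{1-\gamma},
$$

and $1-P_o^*=\Theta\bigl((S/M)^{1-\gamma}\bigr)$ for fixed $\kappa'$.

(ii) In Regime II, $P_o^*\sim(1-\gamma)(1-C_1)\Lambda_2+e^{-\kappa'}C_1^{1-\gamma}$.

(iii) In Regime II with $m_1^*=0$,

$$
P_o^*\sim(1-\gamma)e^{\gamma}e^{-\kappa'S/M}. \tag{9}
$$

*Proof.* By (8) and $e^{-\kappa'}c_1^{-\gamma}=c_2^{-\gamma}$, the bracket in (i) equals $c_2^{-\gamma}(k-(1-\gamma)k)=\kappa'c_2^{-\gamma}$. The expression in (ii) equals $(1-\gamma+\gamma C_1)\Lambda_2=Q$. In (iii), $C_1\le a/M<1/M$, so (7) gives (9). ∎

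### B. Interpretations and Insights

In Regime II, the exponential law (9) holds whenever $C_1\to0$. Since (4) gives $C_1\le e^{-k(1-C_2)}$, it suffices that $\kappa'(1-S/M)\to\infty$. This makes the approximation in Corollary 6.1 of [1] precise.

The deadline enters (7) only through $\kappa'$. If a target outage probability requires a certain value of $\kappa'$, then (1) gives the corresponding deadline as the computing time $D_{\rm c}$ plus a transmission time.

## V. Delay-Outage Analysis for $\gamma>1$

### A. Main Results

For $\gamma>1$, the last term of (6) is negligible, and $H$ tends to the Riemann zeta value $\zeta(\gamma)$. Put

$$
Y=(\gamma-1)(\bar b-\bar a)\bar t^{-\gamma}+\bar b^{1-\gamma}-M^{1-\gamma}\ \ge 0. \tag{10}
$$

Explicitly, by (8),

$$
Y=\begin{cases}
\bigl[(\gamma-1)k+c_2\bigr]c_2^{-\gamma}S^{1-\gamma}-M^{1-\gamma}&\text{in Regime I},\\[2pt]
(\gamma-1)(1-C_1)\,e^{\gamma(1-C_1)}M^{1-\gamma}e^{-\kappa'S/M}&\text{in Regime II}.
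\end{cases}
$$

**Theorem 4.** Let $\gamma>1$ and $S\to\infty$. Then

$$
P_o^*\sim e^{-\kappa'}+\frac{Y}{(\gamma-1)\zeta(\gamma)}.
$$

*Proof.* See Appendix E.

The bounds of [1] use the following quantities, indexed by the theorem of [1] in which they appear. In Regime I, with $j\in\{0,1\}$,

$$
\begin{aligned}
X_7&=\bigl[(\gamma-1)e^{\gamma-\kappa'/c_2}+1\bigr](c_2S)^{1-\gamma}-M^{1-\gamma},\\
X_{8,j}&=\bigl[(\gamma-1)(c_2-c_1)c_2^{-\gamma}\Lambda_1+c_2^{1-\gamma}\bigr]S^{1-\gamma}-e^{-\kappa'}(c_1S+j)^{1-\gamma}-M^{1-\gamma}.
\end{aligned}
$$

Theorem 8 of [1] uses $j=1$ in its lower bound and $j=0$ in its upper bound. In Regime II,

$$
X_9=(\gamma-1)e^{\gamma}M^{1-\gamma}e^{-\kappa'S/M},\qquad X_{10}=(\gamma-1)(1-C_1)\Lambda_2M^{1-\gamma}.
$$

**Corollary 4.1** (Theorems 7–10 of [1]). Let $\gamma>1$, and let $S$ exceed a constant depending only on $\gamma$. If $X$ is any of the above quantities for the regime in force, then

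$$
\frac{e^{-\kappa'}+X}{\gamma}\le P_o^*\le\gamma e^{-\kappa'}+X .
$$

If $m_1^*=0$, then also $X/\gamma\le P_o^*\le X$.

*Proof.* See Appendix F.

### B. Interpretations and Insights

Theorem 4 separates the outage probability into the floor $e^{-\kappa'}$, which no cache can remove, and a term due to limited storage. The constant-factor gaps in the earlier bounds come from estimating Zipf sums by integrals, as in $1<(\gamma-1)\zeta(\gamma)<\gamma$. Extracting the floor exactly and keeping $H$ intact removes these gaps.

*Remark 2.* Theorems 5 and 9 of [1] are stated for $m_1^*=0$, but their proofs also take $m_2^*=M$. This assumption cannot be dropped. Let $M=S^2$ and $k=3\log S$. For large $S$, Theorem 1(iii) places us in Regime I, and $a\le Me^{-k}<1$ gives $m_1^*=0$.

- If $\gamma<1$, then $P_o^*\to1$ by Theorem 3, whereas the right side of (9) tends to $(1-\gamma)e^\gamma<1$.
- If $\gamma>1$, then $P_o^*$ has order $(S\log S)^{1-\gamma}$ by Theorem 4, whereas $X_9$ has the smaller order $S^{2(1-\gamma)}$.

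## VI. Conclusions

In the noise-limited 3C model with Zipf requests, one cutoff rank determines both the optimal caching policy and its outage probability. The layer-cake form of the cache constraint locates this rank, and a comparison with an integral then evaluates the outage probability. These two steps recover the closed forms of Lee and Molisch for $0<\gamma<1$ and sharpen their bounds for $\gamma>1$ to an asymptotic equality.

## Appendix A: Proof of Proposition 1

The sum of (3) over $f$ is continuous in $t$. It equals $0$ at $t=1$ and $M$ at $t=Me^k$, so it equals $S$ for some $t$.

For this $t$, the strictly convex function

$$
q\mapsto f^{-\gamma}e^{-\kappa'q}+\kappa't^{-\gamma}q
$$

is stationary at $q=\frac1k\log(t/f)$. Its unique minimizer on $[0,1]$ is therefore (3). Now sum over $f$. The linear terms add up to $\kappa't^{-\gamma}S$ for every feasible policy, so (3) uniquely minimizes (2).

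Only datasets with $f\le b$ are cached, so $S\le b$. If $a\ge M$, every dataset would be cached with probability one, contrary to $S<M$. Hence $a<\min(t,M)=b$. ∎

## Appendix B: Proof of Theorem 1

By (3), $kP_c^*(f)=\int_a^t\mathbf 1\{f\le u\}\,du/u$. Summing over $f$ gives

$$
kS=\int_a^t\frac{\min(\lfloor u\rfloor,M)}{u}\,du=(1-\theta)(b-a)+M\log\frac tb, \tag{11}
$$

where $\theta$ is the average of $(u-\lfloor u\rfloor)/u$ over $[a,b]$. This integrand is at most $\min(1,1/u)$. The latter function is nonincreasing, so its average over $[a,b]$ is at most its average over $[0,b]$. Since $b\ge S$,

$$
0\le\theta\le\frac{1+\log b}{b}\le\varepsilon .
$$

(i) In Regime I, $b=t$, and (11) reads $c_2S=(1-\theta)t$. All three ratios equal $1-\theta$.

In Regime II, put $x=a/M\in(0,1)$. Then (11) reads $kC_2=(1-\theta)(1-x)+k+\log x$. Combining this with (4) gives

$$
\log\frac{x}{C_1}=x-C_1+\theta(1-x).
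$$

As $\log y-y$ is increasing on $(0,1)$, it follows that $r=C_1/x\le1$. Moreover,

$$
1-r\le-\log r=x(1-r)+\theta(1-x),
$$

so $1-r\le\theta$. This proves (i), because $\bar a/a=\bar t/t=r$ and $\bar b=b$.

(ii) Here $a<1$. In Regime I, (11) gives $kS\le M$ and $kS\sim b\sim m_2^*$. In Regime II, it gives $kS\ge(1-\varepsilon)(M-1)$, so $\min(kS,M)\sim M=m_2^*$.

(iii) In Regime I, $c_2S\le t\le M$. In Regime II, $\min(u,M)\ge uM/t$ on $[a,t]$, so (11) gives

$$
kS\ge(1-\varepsilon)\int_a^t\frac{\min(u,M)}u\,du\ge(1-\varepsilon)M(1-e^{-k}).
$$

Since $c_2=k/(1-e^{-k})$, this is the claim. ∎

## Appendix C: Proof of Theorem 2

By (3), $f^{-\gamma}e^{-\kappa'P_c^*(f)}=e^{-\kappa'}f^{-\gamma}+g(f)$, where

$$
g(x)=\begin{cases}
0,&0\le x\le a,\\
t^{-\gamma}-e^{-\kappa'}x^{-\gamma},&a<x\le b,\\
(1-e^{-\kappa'})x^{-\gamma},&b<x\le M.
\end{cases}
$$

The last range is empty unless $b=t$. Together with (5), this shows that $g$ is continuous. It is nondecreasing up to $b$, decreasing afterwards, and takes values in $[0,t^{-\gamma}]$. Its total variation is thus at most $2t^{-\gamma}$. Comparing $g(f)$ with $\int_{f-1}^fg$, and noting that $\int_0^Mg=W(a,b,t)$, we obtain

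$$
\bigl|HP_o^*-He^{-\kappa'}-W(a,b,t)\bigr|\le2t^{-\gamma}\le2\varepsilon\,bt^{-\gamma}.
$$

Next, replace $(a,b,t)$ by $(\bar a,\bar b,\bar t)$ in (6), and apply Theorem 1(i).

- The first term changes by $O(\varepsilon\,bt^{-\gamma})$.
- The second changes by at most $\varepsilon b\,\bar t^{-\gamma}$ in Regime I, and is unchanged in Regime II.
- The third changes by at most $(a-\bar a)e^{-\kappa'}\bar a^{-\gamma}\le\varepsilon b\,\bar t^{-\gamma}$, by (5).

Hence $HP_o^*=He^{-\kappa'}+\bar W+O(\varepsilon\,bt^{-\gamma})$.

Finally, each $f\le b$ has $P_c^*(f)\le\frac1k\log(t/f)$, and so contributes at least $t^{-\gamma}$ to $HP_o^*$. Therefore

$$
HP_o^*\ge\lfloor b\rfloor t^{-\gamma}\ge\tfrac12\,bt^{-\gamma}, \tag{12}
$$

and the error is $O(\varepsilon HP_o^*)$. ∎

## Appendix D: Proof of Theorem 3

Integrating in (6) and using (5), we find

$$
(1-\gamma)\bar W+e^{-\kappa'}M^{1-\gamma}=M^{1-\gamma}-\bar b^{1-\gamma}+\bigl[(1-\gamma)\bar b+\gamma\bar a\bigr]\bar t^{-\gamma}=M^{1-\gamma}Q.
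$$

The last step uses $\bar b=\bar t=\bar a+kS$ in Regime I, and $(M/\bar t)^\gamma=e^{-\kappa'}C_1^{-\gamma}$ with (8) in Regime II.

Since $H\sim M^{1-\gamma}/(1-\gamma)$, we get $Q=e^{-\kappa'}+(1+o(1))\bar W/H$. Theorem 2 and $e^{-\kappa'}\le P_o^*$ give $\bar W/H=O(P_o^*)$, and hence $Q\sim P_o^*$.

It remains to estimate $1-P_o^*$ in Regime I. Extend (3) to real $x>0$, and let $G(x)=x^{-\gamma}(1-e^{-\kappa'P_c^*(x)})$. This function is nonincreasing and vanishes for $x\ge t$. Thus $H(1-P_o^*)=\sum_{f\ge1}G(f)$ differs from

$$
\int_0^tG=\frac{(t-a)t^{-\gamma}}{1-\gamma}-(t-a)t^{-\gamma}=\frac{\gamma(1-e^{-k})}{1-\gamma}\,t^{1-\gamma}
$$

by at most $\int_0^1G\le(1-e^{-k})/(1-\gamma)$, where we used $\kappa'<k$. The relative error is at most $t^{\gamma-1}/\gamma=o(1)$. Substituting $t\sim c_2S$ and $\gamma(1-e^{-k})=\kappa'/c_2$ gives $1-P_o^*\sim\kappa'c_2^{-\gamma}(S/M)^{1-\gamma}$. ∎

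## Appendix E: Proof of Theorem 4

Since $H\le\zeta(\gamma)$, inequality (12) gives

$$
t^{-\gamma}=O(P_o^*/S). \tag{13}
$$

Let $R=e^{-\kappa'}\bar a^{1-\gamma}=\bar a\,\bar t^{-\gamma}$. If $\bar a\ge\sqrt S$, the first expression gives $R\le S^{(1-\gamma)/2}P_o^*$. Otherwise, the second expression and (13) give $R=O(P_o^*/\sqrt S)$. In either case, $R=o(P_o^*)$.

By (6) and (10), $0\le Y-(\gamma-1)\bar W\le R$. The claim now follows from Theorem 2 and $H\to\zeta(\gamma)$. ∎

## Appendix F: Proof of Corollary 4.1

We first check that each $X$ equals $Y+O(R)$, with $R=o(P_o^*)$ as in Appendix E. By (8), $X_{10}=Y$ and $0\le Y-X_{8,j}\le R$. Put $y=\bar a/\bar b\in(0,1)$, so that $y=e^{-k}$ in Regime I and $y=C_1$ in Regime II. For both $X_7$ and $X_9$,

$$
X-Y=(\gamma-1)\bigl(e^{\gamma y}-1+y\bigr)\bar b\,\bar t^{-\gamma}=O(y\,\bar b\,\bar t^{-\gamma})=O(R).
$$

Let $\rho=(\gamma-1)\zeta(\gamma)$. The integral test gives $1<\rho<\gamma$. By Theorem 4,

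$$
\frac{e^{-\kappa'}+Y}{\gamma}\le\frac\rho\gamma\left(e^{-\kappa'}+\frac Y\rho\right)\sim\frac\rho\gamma P_o^*,\qquad
\gamma e^{-\kappa'}+Y\ge\rho\left(e^{-\kappa'}+\frac Y\rho\right)\sim\rho P_o^* .
$$

Because $\rho/\gamma<1<\rho$, both bounds on $P_o^*$ hold for large $S$ even after a change of size $o(P_o^*)$. We may therefore replace $Y$ by $X$.

If $m_1^*=0$, then $a<1$, and (5) and (13) give $e^{-\kappa'}<t^{-\gamma}=o(P_o^*)$. The terms $e^{-\kappa'}/\gamma$ and $\gamma e^{-\kappa'}$ may then be deleted as well. ∎

## References

[1] M.-C. Lee and A. F. Molisch, "Optimal delay-outage analysis for noise-limited wireless networks with caching, computing, and communications – Derivations and proofs," arXiv:2111.05535, 2021.

[2] M.-C. Lee and A. F. Molisch, "Optimal delay-outage analysis for noise-limited wireless networks with caching, computing, and communications," *IEEE Trans. Wireless Commun.*, published online 2022.

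[3] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015, pp. 3358–3363.

[4] S. H. Chae and W. Choi, "Caching placement in stochastic wireless caching helper networks: Channel selection diversity via caching," arXiv:1606.00124, 2016.

[5] K. Avrachenkov, X. Bai, and J. Goseling, "Optimization of caching devices with geometric constraints," arXiv:1602.03635, 2016.

[6] A. Charnes and W. W. Cooper, "The theory of search: Optimum distribution of search effort," *Management Science*, vol. 5, no. 1, 1958.

[7] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, no. 3, 1963.

[8] M. Ji, G. Caire, and A. F. Molisch, "The throughput-outage tradeoff of wireless one-hop caching networks," arXiv:1312.2637, 2013.

[9] M.-C. Lee, M. Ji, and A. F. Molisch, "Optimal throughput-outage analysis of cache-aided wireless multi-hop D2D networks – Derivations of scaling laws," arXiv:2005.05149, 2020.

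[10] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.
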